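\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CDs}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The sample complexity of feature learning in finite-width Bayesian deep linear convolutional networks}
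\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian convolutional networks of finite width adapt their kernel to the data. For linear activations this adaptation obeys exact formulas, but the formulas do not reveal how many examples it requires or how many it saves. We study deep linear networks with small filters, independent Gaussian weights, $L$ layers, $C\ge L$ channels and $n$ pixels on a $d$-dimensional grid. We prove that, up to logarithmic factors, learning sets in at the sample size
\[
P_*\asymp\min\Big\{n,\ \frac CL+\Big(\frac{n^4C^d}{L^{3d}}\Big)^{\frac1{d+4}}+\frac n{L^d}\Big\}.
\]
More precisely: (i) below $P_*$, no training set makes the posterior correlate with any target; (ii) above $P_*$, the network learns every target with a sufficiently narrow spectrum, although fully-connected, locally connected and infinite-channel networks need order $n$ examples even for a plane wave; (iii) for images with $C\ge n$ and $L\le\sqrt n$, the learning curve of an arbitrary target is determined by how well a few frequency bands approximate it. The bounds are non-asymptotic. They also show by how much learning enlarges the effective receptive field.
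\end{abstract}

\section{Introduction}

Convolutional networks with finitely many channels often generalize better than their infinite-width limit, while fully-connected networks seldom do (\citealp{novak,lee}). Gaussian process theory cannot account for this. With a linear readout, the limiting process does not even depend on whether the weights are shared across positions. \citet{aiudi} attributed the gap to \emph{local kernel renormalization}, a data-dependent reweighting of the correlations between patches. \citet{bgipr} made this mechanism exact for convolutional deep linear networks (C-DLNs). They wrote the prior and the posterior as Gaussian mixtures over Wishart matrices, and derived large deviation principles as the number of channels diverges.

Behind these works lies a practical question: \emph{how many examples does a given architecture need for a given task?} The exact formulas leave it open. They involve $L$ random matrices as large as the input, coupled by repeated translation averages, and their large deviations are taken at fixed depth, input size and sample size. Savings by a power of the input size occur outside that regime.

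Here we treat depth, width, input size and sample size as free parameters. We prove upper and lower bounds on the sample complexity of C-DLNs that agree up to logarithms.

\subsection{Informal statement of the results}

\emph{Take-home message 1: The effective dimension of a C-DLN is $P_*$, which can be far smaller than the number of pixels.}

After $P$ examples, the squared correlation between a posterior sample and any target is at most of order $P/P_*$, whatever the inputs and labels (\textbf{Proposition~\ref{lower}}). Without weight sharing, or with infinitely many channels, the corresponding bound for a plane wave is $P/n$ (\textbf{Proposition~\ref{nosharing}}).

\medskip
\emph{Take-home message 2: The threshold $P_*$ is attained, and the network attains it by enlarging its receptive field.}

The hidden layers can form a filter of spatial radius $r$ that selects any prescribed frequency band of width $1/r$. In prior log-probability this costs $Cr^4/L^3$, and fitting the target inside the band costs $n/r^d$ (\textbf{Proposition~\ref{mass}}). Narrow-band targets are therefore learned from about $P_*$ examples (\textbf{Proposition~\ref{upper}} and \textbf{Corollary~\ref{sharp}}). When $C=L=n^{2/d}$, a power of $\log n$ is enough.

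\medskip
\emph{Take-home message 3: On images, a wide C-DLN learns one frequency band for every $C/L$ examples.}

Let $d=2$, $C\ge n$ and $L\le\sqrt n$. For every target, the error is governed by the best approximation with $s$ bands of width $L^{-1/2}$, each band costing $C/L$ examples (\textbf{Proposition~\ref{images}}). For power-law targets this gives a scaling law in the single variable $PL/C$.

\subsection{Related work}

Fully-connected Bayesian linear networks were solved by \citet{li} and \citet{hz}. Their joint depth-width limit with several outputs is due to \citet{blr}. The ratio $L/C$ is familiar from products of random matrices (\citealp{hn}).

Finite-width corrections for convolutional networks were computed by \citet{aitchison} and \citet{naveh}. Approximate theories of the proportional regime were proposed by \citet{aiudi} and \citet{baglioni}. The closest rigorous results are those of \citet{bgipr} and the large deviation principle of \citet{bdl}. The latter allows non-linear activations, but also keeps depth, input size and sample size fixed. To our knowledge, no matching bounds on the sample complexity in terms of $(n,L,C)$ have been published.

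A bias towards Fourier sparsity is known for gradient descent and minimum-norm interpolation (\citealp{guna,jaga}). These results concern the norm of the weights, whereas $P_*$ is determined by their Gaussian volume. Symmetry arguments like that of Proposition~\ref{nosharing} appear in \citet{lza} and \citet{wangwu}. \citet{luo} showed that the effective receptive field has radius $\sqrt L$ at initialization, and observed that training enlarges it.

We borrow three ideas. Prior mass near the target implies contraction of tempered posteriors (\citealp{bpy}). A small prior probability of alignment gives a lower bound on the sample size (see \citealp{rubin}). Cross terms in the energy detect the decay of partially damped systems (\citealp{sk,villani}). The main new ingredients are the filter of Lemma~\ref{filter}, the change of measure that inserts it into a random network, and the joint tail bound of Lemma~\ref{joint}.

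\begin{table}[h]
\centering
\begin{tabular}{c|l}
$n$, $d$ & number of pixels and dimension of the grid\\
$L$, $C$, $P$ & depth, number of channels, number of examples\\
$\beta$, $\lambda^*$ & inverse temperature, product of the prior precisions\\
$w$, $w^*$ & linear predictor of the network, target\\
$\Pi$, $\Pi_P$ & prior and posterior\\
$\CV$ & volume of the effective receptive field
\end{tabular}
\caption{Notation}
\end{table}

\section{Problem setting}

\subsection{Convolutional deep linear networks}

Inputs are real functions on the torus $\TT=(\mathbb Z/N\mathbb Z)^d$, with $n=N^d\ge2$. The mask is $\CM=\{-\lfloor M/2\rfloor,\dots,\lfloor M/2\rfloor\}^d$, with $M\ge3$ odd. There is $C_0=1$ input channel and there are $C_1=\dots=C_L=C$ hidden channels. Starting from $h^{(0)}=x$, set
\[
h^{(\ell+1)}_i=\frac1{\sqrt{|\CM|C_\ell}}\sum_{m\in\CM}W^{(\ell)}_mh^{(\ell)}_{i+m},\qquad
f_\theta(x)=\frac1{\sqrt{\lambda^*Cn}}\sum_{i\in\TT}\langle W^{(L)}_i,h^{(L)}_i\rangle=:\langle w,x\rangle .
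\]
Here $W_m^{(\ell)}\in\RE^{C\times C_\ell}$ for $0\le\ell<L$, and $W_i^{(L)}\in\RE^C$. Under the prior $\Pi$, all weights $\theta$ are independent standard Gaussians. By homogeneity, this is equivalent to giving the layers precisions $\lambda_0,\dots,\lambda_L$ with product $\lambda^*$. For $d=1$ this is the model of \citet{bgipr}.

Write $h_i^{(\ell)}=\sqrt{C_\ell}\sum_j\phi_\ell(j)x_{i+j}$, with $\phi_\ell(j)\in\RE^{C_\ell}$. The number of pixels that a unit of the last hidden layer effectively sees is
\[
\CV:=\Big(\sum_j\|\phi_L(j)\|\Big)^2\Big/\sum_j\|\phi_L(j)\|^2 .
\]

Frequencies range over $\hat\TT=(2\pi/N)\TT$, and $|k|$ is the sup-norm distance from $k$ to $2\pi\mathbb Z^d$. A \emph{plane wave} is a non-zero multiple of $j\mapsto\cos(k\cdot j+a)$, with $k\in\hat\TT$ and $a\in\RE$.

Throughout, $L\le C$ and $\lambda^*\ge1$. The letters $K$ (large) and $c$ (small) denote positive constants that depend only on $d$ and $M$ and may change from line to line.

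\subsection{Bayesian setting}

Given a training set $\{x^\mu,y^\mu\}_{\mu=1}^P$, the posterior is
\[
\Pi_P(d\theta)\propto e^{-\frac\beta2\sum_\mu(f_\theta(x^\mu)-y^\mu)^2}\,\Pi(d\theta).
\]
Our lower bounds for arbitrary training sets depend on the data only through
\[
\CB:=\frac\beta2\sum_{\mu=1}^P\Big((y^\mu)^2+\frac{\|x^\mu\|^2}{n\lambda^*}\Big),
\]
which is $O(\beta P)$ when pixels and labels are of order one. For upper bounds we use the teacher--student model
\begin{equation}\label{TS}
x^\mu\stackrel{iid}{\sim}\mathcal N(0,I_n),\qquad y^\mu=\langle w^*,x^\mu\rangle+\sigma Z^\mu,\qquad\beta\sigma^2\le\tfrac12,
\end{equation}
with independent standard Gaussian $Z^\mu$. Noiseless labels are allowed at every temperature. The generalization error is $\CR:=\E\int\|w-w^*\|^2d\Pi_P$. By convexity, it also bounds the error of the Bayes predictor $\bar w:=\int w\,d\Pi_P$.

\section{Results}

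For $\sqrt L\le r\le L$, define
\begin{equation}\label{Pstar}
\CP(r):=\frac{Cr^4}{L^3}+\frac n{r^d},\qquad P_*:=\min\Big\{n,\min_{\sqrt L\le r\le L}\CP(r)\Big\}.
\end{equation}
The two terms of $\CP$ are equal at $r_0:=(nL^3/C)^{1/(d+4)}$. The cases $r_0<\sqrt L$, $\sqrt L\le r_0\le L$ and $r_0>L$ give the three summands displayed in the abstract. For images,
\[
P_*\asymp\min\Big\{n,\ \frac{C+(n^2C)^{1/3}}L+\frac n{L^2}\Big\}.
\]

\subsection{No learning below the threshold}

\begin{proposition}\label{lower}
{\bf (lower bound for every training set)}
Fix a training set, a vector $w^*\neq0$ and $\delta\in(0,1)$. Let $t=\CB+\log(7n/\delta)$. With posterior probability at least $1-\delta$,
\begin{equation}\label{cosbound}
\cos^2(w,w^*)\le\frac{Kt}{P_*}
\end{equation}
and
\begin{equation}\label{Vbound}
\frac{cn}t\cos^2(w,w^*)\le\CV\le K\Big(L^2+\frac{tL^3}C\Big)^{d/4}.
\end{equation}
\end{proposition}

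The next statement provides the benchmark. It applies to fully-connected and locally connected linear networks of any depth and width, because there one can flip the sign of all first-layer weights attached to a single pixel. It also applies to the infinite-channel limit, where $w\sim\mathcal N(0,I_n/(n\lambda^*))$.

\begin{proposition}\label{nosharing}
{\bf (networks without weight sharing or of infinite width)}
Replace $\Pi$ by any prior on $w$ that is invariant under sign changes of single coordinates and has $\E w_j^2=1/(n\lambda^*)$. For every training set and every plane wave $w^*$, with posterior probability at least $1-\delta$,
\[
\cos^2(w,w^*)\le4\big(\CB+\log(2/\delta)\big)/n .
\]
\end{proposition}

\subsection{Learning above the threshold}

For centres $\kappa_1,\dots,\kappa_s\in\RE^d$, let $w^\circ$ be the projection of $w^*$ on the frequencies within distance $1/r$ of one of the $\pm\kappa_j$. Let $\CA_{s,r}$ be the minimum of $\|w^*-w^\circ\|$ over the centres, with $\CA_{0,r}=\|w^*\|$. Set
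\[
\Lambda:=\log\big(nC\lambda^*(2+\|w^*\|)\big).
\]
The core of the paper is the following estimate.

\begin{proposition}\label{mass}
{\bf (prior mass near a target with few bands)}
Assume $L\ge K\Lambda^2$, $1\le s\le C/L$ and $\sqrt L\le r\le L$. Then
\[
\Pi\Big(\|w-w^*\|\le\CA_{s,r}+K/\sqrt{\lambda^*}\Big)\ge\exp\big(-K\Lambda^{2d+1}s\,\CP(r)\big).
\]
\end{proposition}

\begin{proposition}\label{upper}
{\bf (oracle inequality)}
Assume \eqref{TS} and the hypotheses of Proposition~\ref{mass}, and put
\[
\epsilon:=\beta\Big(\CA_{s,r}^2+\frac1{\lambda^*}\Big)+\Lambda^{2d+1}\frac{s\,\CP(r)}P .
\]
If $P\ge K(1+\epsilon)$, then $\beta\CR\le e^{K\epsilon}-1$.
\end{proposition}

The prior is not told $s$, $r$ or the centres, so the bound holds for the best choice of all of them. For bounded $\epsilon$ it reads $\CR=O(\epsilon/\beta)$. The assumption $L\ge K\Lambda^2$ excludes little, since shallower networks have $P_*\ge cn/\Lambda^{2d}$.

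\begin{corollary}\label{sharp}
{\bf (sharp threshold)}
Assume \eqref{TS} with $\beta,\sigma$ fixed and $\|w^*\|=1$. Let $n\to\infty$ with $L=n^{a+o(1)}$, $C=n^{b+o(1)}$ and $P=n^{\vartheta+o(1)}$, where $0<a\le b$ and $0<\vartheta<1$. Let $\lambda^*\to\infty$ at most polynomially in $n$, and define
\[
\vartheta_*:=\max\Big\{b-a,\ \frac{4+db-3da}{d+4},\ 1-da\Big\}.
\]
If $\vartheta<\vartheta_*$, then $\E\|\bar w\|\to0$ for every sequence of targets. If $\vartheta>\vartheta_*$, then $\CR\to0$ for every sequence of sums of $s\le C/L$ plane waves with $s=n^{o(1)}$.
\end{corollary}

\begin{remark}
The divergence of $\lambda^*$ can be arbitrarily slow. For instance, $\lambda_\ell=1+(\log\log n)/L$ is enough. For $\lambda^*=1$, Proposition~\ref{upper} still gives an error of order one for such targets, and $\|w^*\|$ enters the sample size only through $\Lambda$.
\end{remark}

\begin{remark}
Suppose $\sqrt L\le r_0\le L$, and that the network has learned a target from $P_*$ examples, up to logarithms. Then both sides of \eqref{Vbound} equal $r_0^d$ up to logarithms. Learning thus enlarges the radius of the effective receptive field from $O(\sqrt L)$ to $(nL^3/C)^{1/(d+4)}$. For images, the ratio $r_0/\sqrt L$ is $(n/C)^{1/6}$.
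\end{remark}

\subsection{Learning curves of arbitrary targets on images}

Let $d=2$ and write $\CA_s:=\CA_{s,\sqrt L}$. When channels outnumber pixels, as in the representation of \citet{bgipr}, the oracle inequality has a converse for each individual target.

\begin{proposition}\label{images}
{\bf (target-dependent bounds)}
Let $d=2$ and $C\ge2L\log n$. For $t>0$, put
\[
s(t):=\big\lfloor KtL\log(eL)/C\big\rfloor,\qquad\Delta(t):=\max\Big\{0,\ \CA_{s(t)}-K\sqrt{t/(n\lambda^*)}\Big\}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every training set and every $w^*$, with posterior probability at least $1-\delta$,
\[
\|w-w^*\|\ge\Delta\big(\CB+\log(2/\delta)\big).
\]
\item Assume also \eqref{TS}, $P\le n\le C$, $K\Lambda^2\le L\le\sqrt n$, and
\[
\epsilon_*:=\frac\beta{\lambda^*}+\min_{s\ge1}\Big\{\beta\CA_s^2+\Lambda^5\frac{sC}{LP}\Big\}\le1 .
\]
Then $\frac12\Delta(KP\epsilon_*)^2\le\CR\le K\epsilon_*/\beta$.
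\end{enumerate}
\end{proposition}

Thus, as long as $P\ll n$, a target that needs $s$ bands to be approximated to a fixed accuracy needs $sC/L$ examples, up to logarithms and constant factors in the accuracy.

\begin{remark}
Take $\beta=1$ and $\lambda^*=C$, and suppose $\|w^*\|=1$ and $\CA_s^2\asymp s^{-\alpha}$ for $1\le s\le L$, with $\alpha>0$ fixed. Let $\Lambda^6C/L\le P\le n/\Lambda^2$, with $n$ large. The minimum in $\epsilon_*$ is attained at $s\asymp(LP/(C\Lambda^5))^{1/(1+\alpha)}$, and $s(KP\epsilon_*)=O(\Lambda^6s)$. Part (ii) then gives
\[
\CR=\Big(\frac C{LP}\Big)^{\frac\alpha{1+\alpha}}\quad\text{up to powers of }\Lambda .
\]
Over this whole range, the infinite-channel limit has error $1-o(1)$.
\end{remark}

\section{Discussion and conclusions}

\subsection{From local kernel renormalization to sample complexity}

Given its hidden layers, a C-DLN is a Gaussian process whose kernel is diagonal in Fourier space. Feature learning amounts to raising peaks in the random spectrum of this kernel. A peak of width $L^{-1/2}$ is inexpensive: each layer amplifies one direction by a factor $1+O(1/L)$, at a total cost of order $C/L$.

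Narrower peaks require a wider receptive field, so signals must travel through the layers at a speed $v=r/L$ instead of diffusing. This calls for an odd component of relative size $v$ in the mask. The prior is rotation invariant and charges only for changes in singular values, which are of order $v^2$. Each layer therefore costs $Cv^4$, and the total is $Cr^4/L^3$.

The obstacle to making this rigorous is that a moving signal sheds energy into the other channels, which return it as noise. Lemma~\ref{filter} removes the obstacle with buffer channels that recapture this energy.

In the range $L\le C$, depth lowers $P_*$ and additional channels raise it. The advantage over the Gaussian process disappears once $C$ reaches $nL$.

\subsection{Limitations}

The networks are linear, with unit stride, periodic boundaries and one input channel. We do not treat $L>C$, and the powers of $\Lambda$ are not optimized. The upper bounds assume Gaussian inputs and a temperature at least twice the noise variance. The threshold $P_*$ holds for all $d$ and all $C\ge L$, but matching bounds for each individual target are proved only in the regime of Proposition~\ref{images}(ii). All statements concern the posterior, and not the time needed to sample it.

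\appendix
\section{Proofs}

\subsection{Preliminary facts}

We have $\phi_0=\mathbf 1_{\{0\}}$ and $\phi_{\ell+1}(j)=(|\CM|C)^{-1/2}\sum_mW_m^{(\ell)}\phi_\ell(j-m)$. Introduce the unit vector $\be(k)=|\CM|^{-1/2}(e^{ik\cdot m})_{m\in\CM}$, and regard $W^{(\ell)}$ as a $C\times C_\ell|\CM|$ matrix. Then $z_\ell(k):=\sum_j\phi_\ell(j)e^{ik\cdot j}$ satisfies
\begin{equation}\label{zrec}
z_0(k)=1,\qquad z_{\ell+1}(k)=C^{-1/2}W^{(\ell)}\big(z_\ell(k)\otimes\be(k)\big).
\end{equation}
Put $g(k):=\|z_L(k)\|^2$ and $S:=\sum_j\|\phi_L(j)\|^2=n^{-1}\sum_{k\in\hat\TT}g(k)$. Note that $g(-k)=g(k)$ and $\E g(k)=1$.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} \emph{Gaussian mixture.} We have $w_j=(n\lambda^*)^{-1/2}\sum_i\langle W_i^{(L)},\phi_L(j-i)\rangle$. Given the hidden layers, this is a stationary Gaussian field. Its coordinates in the real orthonormal Fourier basis, indexed by $k\in\hat\TT$, are independent with laws $\mathcal N(0,g(k)/(n\lambda^*))$.

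\item\label{P2} \emph{From prior to posterior.} The likelihood is at most $1$, and its prior mean is at least $e^{-\CB}$ by Jensen's inequality. Hence $\Pi_P(A)\le e^{\CB}\Pi(A)$ for every event $A$.

\item\label{P3} \emph{Products of chi-squares.} Suppose that, given the past, each ratio $Y_{\ell+1}/Y_\ell$ is a convex combination with fixed weights of possibly dependent $\chi^2_C/C$ variables. Then
\[
\mathbb P\big(|\log(Y_L/Y_0)|>9H\big)\le2e^{-CH^2/L},\qquad1\le H\le L .
\]
Indeed, let $q=CH/(4L)\in[1/4,C/4]$. Taylor's formula for $\log\Gamma$ gives $\log\E(\chi_C^2/C)^{\pm q}\le2q/C+10q^2/C\le18q^2/C$. By Jensen's inequality the same bound holds for convex combinations. Iterate and apply Markov's inequality.

This applies to $Y_\ell=\sum_j\|\phi_\ell(j)\|^2$. It also applies to $Y_\ell=\|z_\ell(k)\|^2$, by separating real and imaginary parts in \eqref{zrec}.

\item\label{P4} \emph{Gaussian inequalities.} If $f$ is a $\varsigma$-Lipschitz function of a standard Gaussian vector, then $\E e^{q(f-\E f)}\le e^{q^2\varsigma^2/2}$ (\citealp{blm}). Consequently
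\[
\E e^{af^2}\le\exp\big(2a(\E f)^2+4a\varsigma^2\big)\quad\text{if }0\le a\varsigma^2\le1/8 .
\]
For smooth integrable $f$, $\E e^{f-\E f}\le\E e^{\pi^2\|\nabla f\|^2/8}$ (\citealp{pisier}). For $a_i\ge0$ and independent standard Gaussians $Z_i$, the event $\sum a_iZ_i^2\le\frac12\sum a_i$ has probability at most $\exp(-\sum a_i/(16\max a_i))$ (\citealp{lm}).

\item\label{P5} \emph{Bartlett decomposition.} A standard Gaussian $C\times J$ matrix, $J\le C$, can be written measurably as $O\iota R$. Here $O$ is orthogonal and $\iota$ embeds $\RE^J$ as the first $J$ coordinates. The matrix $R$ is upper triangular with independent entries $R_{ii}\sim\chi_{C-i+1}$ and $R_{ij}\sim\mathcal N(0,1)$ for $i<j$ (\citealp{eaton}). In particular, $R$ has the law of a $1$-Lipschitz function of a standard Gaussian vector, its entries have variance at most $1$, and $\|\E R/\sqrt C-I\|\le J/C$.

\item\label{P6} \emph{Change of measure.} If $\QQ(A)\ge1/2$, the data processing inequality gives $\log\Pi(A)\ge-2\KL(\QQ\|\Pi)-2\log2$.

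\item\label{P7} \emph{Symbols of the mask.} Let $\bb_0,\bb_1,\dots,\bb_d\in\RE^{\CM}$ be the orthonormal vectors obtained by normalizing $1,m_1,\dots,m_d$. Then $\bb_0^\top\be(k)=\alpha_0(k)$ and $\bb_j^\top\be(k)=i\alpha_j(k)$ for $j\ge1$, with all $\alpha_j$ real. Put $\omega^2:=1-\alpha_0^2$ and $\bar\alpha^2:=\sum_{j\ge1}\alpha_j^2$. By Bessel's inequality, $\bar\alpha\le\omega$. Since $\omega$ vanishes only on $2\pi\mathbb Z^d$, Taylor's formula gives $c|k|\le\omega\le K|k|$. For $|k|\le c$ it also gives $\alpha_0\ge1/2$ and $\bar\alpha\ge c|k|$.
\end{enumerate}

\subsection{Proofs of the general lower bounds}

\begin{lemma}\label{field}
For every $t>0$, $\ \Pi\big(\CV>K(L^2+tL^3/C)^{d/4}\big)\le4e^{-t}$.
\end{lemma}

\begin{proof}
Let $H^2=1+tL/C$, so that the claimed bound is $K(HL)^{d/2}$. The support of $\phi_L$ has at most $(ML)^d$ points, so $\CV\le(ML)^d$ always. We may therefore assume $H\le L$.

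Let $a(j)=e^{c|j|^2/L}$, where $|j|$ is the distance to $0$ in $\TT$. Let $\Sigma_\ell$ be a sum of $\ell$ independent uniform elements of $\CM$. For small $c$, Hoeffding's inequality gives $\E a(\Sigma_L)\le2$. Set
\[
U_\ell:=\sum_j\E[a(j+\Sigma_{L-\ell})]\,\|\phi_\ell(j)\|^2 .
\]
Given $\phi_\ell$, the variable $\|\phi_{\ell+1}(j)\|^2$ is $|\CM|^{-1}\sum_m\|\phi_\ell(j-m)\|^2$ times a $\chi_C^2/C$ variable. So \ref{P3} applies to $U_\ell$. Outside an event of probability $4e^{-t}$, we obtain $U_L\le2e^{9H}$ and $S\ge e^{-9H}$. By Cauchy--Schwarz, applied separately on $|j|\le\rho$ and $|j|>\rho$,
\[
\Big(\sum_j\|\phi_L(j)\|\Big)^2\le2(2\rho+1)^dS+KL^{d/2}e^{-c\rho^2/(2L)}U_L .
\]
Choose $\rho^2=36HL/c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
By \ref{P2}, it suffices to show that the bounds fail with prior probability at most $7ne^{-t}$. Let $\Upsilon:=\max_kg(k)/S$. By the triangle inequality, $\Upsilon\le\CV$. We claim that, outside an event of probability $3e^{-t}$,
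\begin{equation}\label{cosR}
\cos^2(w,w^*)\le16\,t\Upsilon/n .
\end{equation}
Condition on the hidden layers and assume $16t\Upsilon\le n$, since otherwise \eqref{cosR} is trivial. By \ref{P1} and \ref{P4}, $\|w\|^2\ge S/(2\lambda^*)$ except with probability $e^{-t}$. Also $\langle w,w^*\rangle^2\le2t\Upsilon S\|w^*\|^2/(n\lambda^*)$ except with probability $2e^{-t}$. This proves \eqref{cosR}. Together with Lemma~\ref{field}, it gives \eqref{Vbound}.

For \eqref{cosbound} we may assume $t\le P_*/2$, and it remains to show that $\Upsilon\le Kn/P_*$.
\begin{itemize}
\item If $r_0>L$, then $P_*\le2n/L^d$, while $\CV\le(ML)^d$.
\item If $\sqrt L\le r_0\le L$, then $P_*\le2n/r_0^d=2Cr_0^4/L^3$, and \eqref{Vbound} gives $\CV\le Kr_0^d$.
\item If $r_0<\sqrt L$, then $t\le P_*/2\le C/L$. Apply \ref{P3} with $H=1$ to $S$ and to each $g(k)$. This gives $\Upsilon\le e^{18}\le Kn/P_*$ outside an event of probability $2(n+1)e^{-t}$.
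\end{itemize}
The total failure probability is at most $(2n+9)e^{-t}\le7ne^{-t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nosharing}]
A plane wave of unit norm has $\max_j(w_j^*)^2\le2/n$. Given the moduli $|w_j|$, the signs are independent and symmetric. Hoeffding's inequality therefore bounds the prior probability of $\cos^2(w,w^*)>4t/n$ by $2e^{-t}$. The proof of \ref{P2} applies unchanged.
\end{proof}

\subsection{Proof of the prior mass estimate}

A \emph{filter on $J$ channels} is a real $J\times J|\CM|$ matrix $F=(F_m)_{m\in\CM}$ of rank $J$. For $k\in\RE^d$ and $u\in\mathbb C^J$, define its transfer matrix and its \emph{leak} by
\[
\hat F(k)u:=F(u\otimes\be(k)),\qquad\CL_k(u):=\|u\|^2-\|(FF^\top)^{-1/2}\hat F(k)u\|^2 .
\]
The leak is the squared distance from $u\otimes\be(k)$ to the complex row space of $F$.

\begin{lemma}\label{filter}
There are constants $v_0,c_1\in(0,1)$ with the following property. Let $0<v\le v_0$ and $0<p\le v^2$. There exist a filter $F^0$ on $2d+2$ channels, a linear form $\Theta$ of norm at most $2$, a unit vector $u^\circ$ with $\Theta(u^\circ)=1$, and Hermitian forms $\CH_k$ with $\|u\|^2\le\CH_k(u)\le K\|u\|^2$, such that for all $k$ and $u$:
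\begin{enumerate}[label=(\alph*)]
\item $\|F^0(F^0)^\top-I\|\le Kv^2$;
\item $\CH_k(\hat F^0(k)u)+\CL_k(u)\le\big(1-c_1p\,\mathbf 1_{\{|k|\ge p/v\}}\big)\CH_k(u)$;
\item $|\Theta(\hat F^0(k)u)-\Theta(u)|\le K(|k|^2+v|k|)\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: construction.} Index $\mathbb C^{d+1}$ by $0,\dots,d$. Let $\Gamma$ be the projection that removes coordinate $0$. For $j\ge1$, let $A_j$ have ones in positions $(0,j)$ and $(j,0)$ and zeros elsewhere. Put $\nu=(16v)^2$ and write $u=(\xi,16\zeta)$, with $\xi,\zeta\in\mathbb C^{d+1}$. For $a\in\mathbb C^{\CM}$, define
\[
y:=(\bb_0^\top a)\zeta+v\sum_{j\ge1}(\bb_j^\top a)A_j\xi,\qquad
F^0(u\otimes a):=\Big((\bb_0^\top a)(I-p\Gamma)\xi+\nu y,\ 16(1-\nu)y\Big).
\]
Thus $F^0=\sum_{j=0}^dE_j\otimes\bb_j^\top$, with $E_0=I+O(v^2)$ and $E_j=O(v)$ for $j\ge1$. Since $F^0(F^0)^\top=\sum_jE_jE_j^\top$, (a) follows.

Let $\psi:=\xi+\zeta$ and $X:=\sum_{j\ge1}\alpha_j(k)A_j$. The matrix $X$ is real symmetric, with norm $\bar\alpha\le\omega$. Denoting by primes the values at $\hat F^0(k)u$, we have
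\begin{equation}\label{dyn}
\psi'=\alpha_0(\psi-p\Gamma\xi)+ivX\xi,\qquad\zeta'=(1-\nu)(\alpha_0\zeta+ivX\xi).
\end{equation}
Take $\Theta(u)=\psi_0$, and let $u^\circ$ be the first coordinate vector. Then (c) follows from \eqref{dyn}.

{\bf Step 2: the leak.} Define
\[
\CE:=\|\psi\|^2+\|\zeta\|^2,\qquad\CDs:=\omega^2\CE+p\|\Gamma\xi\|^2+\nu\|\zeta\|^2 .
\]
Note that $\CE\asymp\|u\|^2$ and $\|\xi\|^2\le2\CE$. The matrix $F^0$ is an invertible matrix times $F^1$, where $F^1(u\otimes a):=((\bb_0^\top a)\xi,16y)$. Its row space therefore contains
\[
\alpha_0(F^1)^\top u=\alpha_0\,u\otimes\bb_0+256\,\alpha_0v\sum_{j\ge1}(A_j\zeta,0)\otimes\bb_j .
\]
Since $\|\be(k)-\alpha_0\bb_0\|=\omega$, it follows that $\CL_k(u)\le2\omega^2\|u\|^2+Kv^2\|\zeta\|^2\le K\CDs$.

{\bf Step 3: dissipation.} By the symmetry of $X$, $\operatorname{Re}\langle\psi,iX\xi\rangle=\operatorname{Re}\langle\zeta,iX\xi\rangle$. Moreover,
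\[
\|\psi-p\Gamma\xi\|^2\le\|\psi\|^2-p(1-p)\|\Gamma\xi\|^2+p\|\zeta\|^2 .
\]
Expanding the squares in \eqref{dyn} gives
\begin{align*}
\CE'\le{}&(1-\omega^2)\big[\CE-p(1-p)\|\Gamma\xi\|^2-(\nu-p)\|\zeta\|^2\big]\\
&+4v\omega\|\zeta\|\|\xi\|+2pv\omega\|\Gamma\xi\|\|\xi\|+2v^2\omega^2\|\xi\|^2 .
\end{align*}
By the choice of $\nu$, $4v\omega\|\zeta\|\|\xi\|\le\frac\nu4\|\zeta\|^2+\frac18\omega^2\CE$. The last two terms are at most $p^2\|\Gamma\xi\|^2+Kv^2\omega^2\CE$. The terms subtracted in the bracket are at most $Kv^2\CE$, and $p\le\nu/256$. For small $v_0$ we conclude that
\begin{equation}\label{diss}
\CE'\le\CE-\CDs/2 .
\end{equation}
If $|k|<p/v$, a large multiple of $\CE$ satisfies (b). The same is true if $\omega^2\ge p$, because then $\CDs\ge p\CE$.

{\bf Step 4: the remaining frequencies.} Suppose $|k|\ge p/v$ and $\omega^2<p\le v_0^2$. By \ref{P7}, $\alpha_0\ge1/2$ and $\tau:=v\bar\alpha\ge cp$. Put $\psi_\parallel:=\bar\alpha^{-1}\sum_{j\ge1}\alpha_j\psi_j$ and $\CI:=\operatorname{Im}(\overline{\psi_0}\,\psi_\parallel)$. By \eqref{dyn},
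\[
(\psi_0',\psi_\parallel')=(\alpha_0\psi_0+i\tau\psi_\parallel,\ \alpha_0\psi_\parallel+i\tau\psi_0)+O\big(\tau(\|\Gamma\xi\|+\|\zeta\|)\big).
\]
The main term contributes $(\alpha_0^2-\tau^2)\CI+\alpha_0\tau(|\psi_0|^2-|\psi_\parallel|^2)$ to $\CI'$. Hence
\[
\frac p\tau(\CI'-\CI)\ge\frac p2|\psi_0|^2-p|\psi_\parallel|^2-K\omega^2\CE-Kp\big(\|\Gamma\xi\|+\|\zeta\|\big)\sqrt{\CE}\ \ge\ \frac p4\CE-K\CDs .
\]
The last step uses that $|\psi_\parallel|^2$ and $\CE-|\psi_0|^2$ are both at most $3(\|\Gamma\xi\|^2+\|\zeta\|^2)\le3\CDs/p$.

For a small constant $c'$, the Hermitian form $\tilde\CE:=\CE-c'(p/\tau)\CI$ lies between $\CE/2$ and $2\CE$. By \eqref{diss}, it satisfies $\tilde\CE'\le\tilde\CE-\CDs/4-c'p\CE/4$. By Step 2, a large multiple of $\tilde\CE$ satisfies (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mass}]
Let $\kappa_1,\dots,\kappa_s$ and $w^\circ$ attain $\CA_{s,r}$.

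{\bf Step 1: parameters.} Set
\[
T=\Big\lfloor\frac{c_3L}\Lambda\Big\rfloor,\qquad v=c_2\frac{\min(r,T)}T,\qquad\gamma=\frac{K_2\Lambda}T,\qquad p=\frac{2\gamma}{c_1},\qquad J=4(d+1)s .
\]
We choose $K_2$ large, then $c_2\le v_0$ small, then $c_3$ small. The generic constants in Steps 2--4 do not depend on these choices.

The assumption $L\ge K\Lambda^2$ ensures $\sqrt L\le T<L$. Hence $v^2\ge c_2^2L/T^2\ge c_2^2\Lambda/(c_3T)\ge p$, and Lemma~\ref{filter} applies. Since $sL\le C$, we also have
\begin{equation}\label{small}
JT/C\le4(d+1)c_3,\qquad T/r^2\le c_3,\qquad Tv/r\le c_2,\qquad C/T\ge\Lambda/c_3 .
\end{equation}

Let $\mathrm{Rot}(a)$ be the plane rotation by the angle $a$. Define a real filter on $J$ channels by
\[
F_m:=(1+\gamma)\bigoplus_{j=1}^sF^0_m\otimes\mathrm{Rot}(\kappa_j\cdot m).
\]
A single unitary change of basis diagonalizes all the rotations. In that basis, $\hat F(k)=(1+\gamma)\bigoplus_{j,\pm}\hat F^0(k\pm\kappa_j)$, and $FF^\top$ and the leak split in the same way.

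Let $\Omega$ and $\Omega_0\subset\Omega$ be the sets of $k\in\hat\TT$ within distance $p/v$ and $1/r$, respectively, of some $\pm\kappa_j$. Let $\varrho_k=1+\gamma$ on $\Omega$ and $\varrho_k=1$ elsewhere. From now on, $\CL_k$ is the leak of $F$ and $\CH_k$ is the direct sum of the forms of the blocks. Since $(1+\gamma)^2(1-2\gamma)\le1$, Lemma~\ref{filter} gives
\begin{equation}\label{lyap}
\|FF^\top-I\|\le Kv^2,\qquad\CH_k(\hat F(k)u)+\CL_k(u)\le\varrho_k^2\,\CH_k(u).
\end{equation}

{\bf Step 2: change of measure.} Let $D=(FF^\top)^{1/2}$ and $V=D^{-1}F(\iota^\top\otimes I)$. The matrix $V$ has orthonormal rows, so $\mathsf Q:=I-V^\top V$ is a projection. Take independent standard Gaussian $C\times C|\CM|$ matrices $G_1,\dots,G_T$. Write $G_\ell V^\top=O_{\ell+1}\iota R_\ell$ as in \ref{P5}, and let $O_1=I$. Let $\QQ$ be the law of the weights when
\[
W^{(\ell)}=G_\ell\,(\mathsf Q+V^\top DV)\,(O_\ell^\top\otimes I),\qquad\ell=1,\dots,T,
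\]
and all other layers are independent and standard.

The matrix $O_\ell$ is a function of the earlier layers. Given those layers, the $C$ rows of $W^{(\ell)}$ are independent centred Gaussians, and the eigenvalues of their covariance are those of $D^2$ together with ones. By the chain rule and \eqref{lyap},
\begin{equation}\label{cost}
\KL(\QQ\|\Pi)=\frac{TC}2\big(\tr D^2-J-\log\det D^2\big)\le KsCTv^4 .
\end{equation}

Under $\QQ$, the rotated vectors $u_\ell=O_\ell^\top z_\ell(k)$ satisfy, for $1\le\ell\le T$,
\begin{equation}\label{urec}
u_{\ell+1}=\iota\,\frac{R_\ell}{\sqrt C}\,\hat F(k)\,\iota^\top u_\ell+\frac{G'_\ell\mathsf Q}{\sqrt C}\big(u_\ell\otimes\be(k)\big),\qquad G'_\ell\mathsf Q:=O_{\ell+1}^\top G_\ell\mathsf Q .
\end{equation}
Since $G_\ell\mathsf Q$ is independent of $G_\ell V^\top$, the matrix $G'_\ell\mathsf Q$ has the law of $G_\ell\mathsf Q$ and is independent of $R_\ell$. Different layers in \eqref{urec} are independent of each other and of $u_1=z_1(k)$.

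{\bf Step 3: upper bounds on the spectrum.} Let $u^\perp$ denote the last $C-J$ coordinates of $u\in\mathbb C^C$, and set
\[
\|u\|_k^2:=\CH_k(\iota^\top u)+\|u^\perp\|^2\asymp\|u\|^2 .
\]
Condition on $u_\ell$. By \ref{P5}, the mean of $\iota^\top u_{\ell+1}$ is within $K(J/C)\|u_\ell\|$ of $\hat F(k)\iota^\top u_\ell$, and its total variance is at most $K(J/C)\|u_\ell\|^2$. Furthermore,
\[
\E\|u_{\ell+1}^\perp\|^2\le\|\mathsf Q(u_\ell\otimes\be(k))\|^2=\|u_\ell^\perp\|^2+\CL_k(\iota^\top u_\ell).
\]
With \eqref{lyap}, these estimates give
\begin{equation}\label{moment}
\E\big[\|u_{\ell+1}\|_k^2\mid u_\ell\big]\le\varrho_k^2(1+KJ/C)\|u_\ell\|_k^2 .
\end{equation}
The standard layers preserve $\E\|z_\ell(k)\|^2$, and $JT\le C$. So $\E_{\QQ}g(k)\le K\varrho_k^{2T}$. By Markov's inequality, with $\QQ$-probability at least $3/4$,
\begin{equation}\label{gup}
\sum_{k\notin\Omega}g(k)\le Kn,\qquad\max_kg(k)\le Kne^{2K_2\Lambda}.
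\end{equation}

{\bf Step 4: lower bound on the target bands.} Fix $k\in\Omega_0$, and pick a block whose shifted frequency $k\pm\kappa_j$ is within $1/r$ of $0$. Let $\Theta$ and $u^\circ$ refer to this block. Run \eqref{urec} from the deterministic vector $u_1=\iota u^\circ$. Put $\bar u_\ell=(1+\gamma)^{1-\ell}u_\ell$ and $q=C/T\ge J$.

Given $\bar u_\ell$, the vector $\bar u_{\ell+1}$ has the law of a $K\|\bar u_\ell\|/\sqrt C$-Lipschitz function of a standard Gaussian vector. By \eqref{moment}, \ref{P4} and the inequality $y^q\le e^{q(y-1)}$,
\[
\E\big[\|\bar u_{\ell+1}\|_k^q\mid\bar u_\ell\big]\le e^{Kq^2/C}\|\bar u_\ell\|_k^q .
\]
Since $Tq^2/C=q$, the maximal inequality for positive supermartingales gives a constant $K_1$ such that $\max_{\ell\le T+1}\|\bar u_\ell\|\le K_1$ outside an event of probability $e^{-q}$.

Stop the process when its norm first exceeds $K_1$. By Lemma~\ref{filter}(c), the increments of $\Theta(\iota^\top\bar u_\ell)$ have conditional means of modulus at most $K(r^{-2}+v/r+J/C)$. By \eqref{small}, these sum to at most $1/4$. By \ref{P4}, the real and imaginary parts of the centred increments are conditionally sub-Gaussian with variance proxy $K/C$. Azuma's inequality yields $|\Theta(\iota^\top\bar u_{T+1})|\ge1/2$ outside an event of probability $5e^{-cq}\le1/(12n)$. The random linear map $\mathsf A:u_1\mapsto u_{T+1}$ then has $\|\mathsf A\|\ge(1+\gamma)^T/4$.

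Now return to the true initial condition. If $a$ is a top right singular vector of $\mathsf A$, then $\|z_{T+1}(k)\|\ge\|\mathsf A\|\,|\langle a,z_1(k)\rangle|$. Given $\mathsf A$, the real or the imaginary part of $\langle a,z_1(k)\rangle$ is Gaussian with variance at least $1/(2C)$. Hence $|\langle a,z_1(k)\rangle|^2\ge c/(n^2C)$, except with probability $1/(12n)$.

For the remaining layers, Jensen's inequality gives $\E[\|z_{T+1}(k)\|^2/g(k)]\le(C/(C-2))^L\le K$. So $g(k)\ge c\|z_{T+1}(k)\|^2/n$, except with probability $1/(12n)$.

By a union bound, with $\QQ$-probability at least $3/4$,
\begin{equation}\label{glow}
g(k)\ge\frac{c\,e^{K_2\Lambda}}{n^3C}\ge n\lambda^*\|w^*\|^2\qquad\text{for all }k\in\Omega_0,
\end{equation}
where the last inequality determines $K_2$.

{\bf Step 5: the readout.} By \ref{P6} and \eqref{cost}, the bounds \eqref{gup} and \eqref{glow} hold together with prior probability at least $\frac14e^{-KsCTv^4}$. Condition on such hidden layers and use \ref{P1}.

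With probability at least $1/2$, the Fourier coordinates of $w$ outside $\Omega$ have total squared norm at most $K/\lambda^*$. For $k\in\Omega$, the standard deviation of the $k$-th coordinate is at most $e^{K\Lambda}(n\lambda^*)^{-1/2}$. It is also at least the modulus of the corresponding coordinate of $w^\circ$. So the two coordinates are within $(n\lambda^*)^{-1/2}$ of each other with probability at least $e^{-K\Lambda}$. By independence,
\[
-\log\Pi\big(\|w-w^\circ\|^2\le K/\lambda^*\big)\le K\big(1+sCTv^4+\Lambda|\Omega|\big).
\]
Finally, $Tv^4\le r^4/T^3\le K\Lambda^3r^4/L^3$. Also $p/v\le K\Lambda^2/r$, so that $|\Omega|\le Ks(1+\Lambda^{2d}n/r^d)$. Since $\CP(r)\ge1$, the proof is complete.
\end{proof}

\subsection{Proofs for the posterior}

\begin{lemma}\label{contraction}
Assume \eqref{TS} and $\Pi(\|w-w^*\|\le\rho)\ge e^{-\varphi}$.
\begin{enumerate}[label=(\alph*)]
\item If $P\ge4+8\beta\rho^2$, then $1+\beta\CR/2\le\exp(2\varphi/P+4\beta\rho^2)$.
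\item For every set $A$ of weights that does not depend on the data,
\[
\E\,\Pi_P(A)\le\tfrac14+\Pi(A)\,e^{\varphi+4\beta P\rho^2+4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_\mu=\langle w-w^*,x^\mu\rangle$ and $\mathsf L(w)=\prod_\mu\exp(-\beta t_\mu^2/2+\beta\sigma Z^\mu t_\mu)$. Then $d\Pi_P=\mathsf L\,d\Pi/\mathcal Z$, with $\mathcal Z=\int\mathsf L\,d\Pi$. Let $Y=1+\beta\|w-w^*\|^2/2$. Gaussian integration and $\beta\sigma^2\le1/2$ give $\E\,\mathsf L(w)\le Y^{-P/2}$. Let $\Pi'$ be the prior conditioned on the ball $\|w-w^*\|\le\rho$.

(a) Let $a=2/(P-2)\le1$. By the inequalities of Jensen and H\"older,
\[
\E\int Yd\Pi_P\le\E\Big[\Big(\int Y^{P/2}\mathsf L\,d\Pi\Big)^{2/P}\mathcal Z^{-2/P}\Big]\le\big(\E\mathcal Z^{-a}\big)^{(P-2)/P}.
\]
By convexity, $\mathcal Z^{-a}\le e^{a\varphi}\int\mathsf L^{-a}d\Pi'$. On the ball, $\E\,\mathsf L^{-a}\le(1-2a\beta\rho^2)^{-P/2}\le e^{2a\beta\rho^2P}$. This proves (a).

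(b) We have $\log\mathcal Z\ge-\varphi+\int\log\mathsf L\,d\Pi'$. On the ball, $\E|\log\mathsf L|\le\beta P\rho^2/2+\beta\sigma\rho\sqrt P\le\beta P\rho^2+1$. Hence $\mathcal Z\ge e^{-\varphi-4\beta P\rho^2-4}$ with probability at least $3/4$. Conclude using $\E\int_A\mathsf L\,d\Pi\le\Pi(A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
Insert Proposition~\ref{mass} into Lemma~\ref{contraction}(a), and use $2(e^x-1)\le e^{2x}-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
We have $\min_r\CP(r)=n^{\vartheta_*+o(1)}$ and $\Lambda=O(\log n)$. If $\vartheta>\vartheta_*$, apply Proposition~\ref{upper} with the minimizing $r$ and $\CA_{s,r}=0$.

If $\vartheta<\vartheta_*$, apply \eqref{cosbound} to the direction $\bar w$, which is fixed once the data are given, and integrate over $\delta$. By Cauchy--Schwarz,
\[
\|\bar w\|^2\le\frac{K(\CB+\log n)}{P_*}\int\|w\|^2d\Pi_P .
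\]
Here $\E\CB=O(P)$. The integral has bounded expectation by Lemma~\ref{contraction}(a) with $\rho=3$, because $\Pi(\|w\|\le2)\ge3/4$. A second application of Cauchy--Schwarz gives $\E\|\bar w\|\to0$.
\end{proof}

\subsection{Proofs for images}

The next lemma shows that the costs of separated peaks add up, although all the peaks are produced by the same weights.

\begin{lemma}\label{joint}
There are constants $\eta,K_3>0$ such that, if distinct frequencies $k_1,\dots,k_s$ satisfy $\max_j\sum_{i\ne j}\omega(k_i-k_j)^{-2}\le\eta L$, then
\[
\Pi\big(g(k_j)\ge K_3\text{ for all }j\big)\le e^{-sC/L}.
\]
\end{lemma}

\begin{proof}
For $s=1$, use the upper tail in the proof of \ref{P3}. For $s\ge2$, the hypothesis and $\omega\le1$ give $s\le2\eta L\le C$. The constants $K$ below do not depend on $\eta$.

{\bf Step 1: a potential.} Start from $u_{j,0}=1$ and define recursively
\[
x_j=u_{j,\ell}\otimes\be(k_j),\qquad y_j=\frac{W^{(\ell)}x_j}{\sqrt C},\qquad\xi_{j,\ell}=\|y_j\|^2-\|x_j\|^2,\qquad u_{j,\ell+1}=e^{-\xi_{j,\ell}/2}y_j .
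\]
Since $ae^{-a}\le e^{-1}$, induction gives $\|u_{j,\ell}\|\le1$. Comparing with \eqref{zrec}, we get $\log g(k_j)\le\sum_\ell\xi_{j,\ell}$.

Let $D_{ij}=(\eta L)^{-1}\omega(k_i-k_j)^{-2}$ for $i\neq j$, and $D_{jj}=0$. This symmetric matrix has row sums at most $1$. Put $\Psi(u)=\sum_{i,j}D_{ij}|\langle u_i,u_j\rangle|^2$, which lies in $[0,s]$ for vectors of norm at most $1$.

Let $X$ and $Y$ have columns $x_j$ and $y_j$, and let $G=X^*X$ and $G'=Y^*Y$. Since $|\langle\be(k_i),\be(k_j)\rangle|^2=1-\omega(k_i-k_j)^2$,
\begin{equation}\label{drop}
\eta L\big(\Psi(u_{\cdot,\ell})-\Psi(x)\big)=\sum_{i\ne j}|\langle u_{i,\ell},u_{j,\ell}\rangle|^2\ge\max\{0,\|G\|_F^2-s\}.
\end{equation}

{\bf Step 2: one layer.} Let $q=C/L$, and condition on the earlier layers. Consider
\[
\Phi:=\sum_j\xi_{j,\ell}+\Psi(u_{\cdot,\ell+1})-\Psi(x)
=\tr(G'-G)+\sum_{i,j}D_{ij}\big(|G'_{ij}|^2e^{-\xi_{i,\ell}-\xi_{j,\ell}}-|G_{ij}|^2\big).
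\]
We claim that, for small $\eta$,
\begin{equation}\label{onestep}
\log\E e^{q\Phi}\le K_4\frac qL\big(s+\|G\|_F^2\big).
\end{equation}

The function $|z|^2e^{-a-b}$ has bounded first and second derivatives on the convex set $\{a,b\ge0,\ |z|^2\le ab\}$. Also $\E G'=G$ and $\E|G'_{ij}-G_{ij}|^2\le3/C$. Taylor's formula therefore gives $\E\Phi\le Ks/C\le Ks/L$.

For the same reason, $d\Phi=\tr(\mathsf B\,dG')$ for a Hermitian matrix $\mathsf B$ with $|\mathsf B_{jj}|\le K$ and $|\mathsf B_{ij}|\le KD_{ij}$ for $i\ne j$. Thus $\|\mathsf B\|\le K$. Writing $\|\cdot\|_4$ for the Schatten norm, H\"older's inequality gives
\[
\|\nabla_{W^{(\ell)}}\Phi\|^2\le\frac4C\|X\mathsf BY^*\|_F^2\le\frac KC\|G\|_F\|Y\|_4^2 .
\]
By Pisier's inequality in \ref{P4}, $\E e^{q(\Phi-\E\Phi)}\le\E e^{a\|Y\|_4^2}$ with $a=K(q/L)\|G\|_F$.

The function $\|Y\|_4$ is $\sqrt{s/C}$-Lipschitz in $W^{(\ell)}$. Since $\|G\|_F\le s$, we have $as/C\le Ks^2/L^2\le1/8$ for small $\eta$. Moreover, $(\E\|Y\|_4)^4\le\E\|G'\|_F^2\le\|G\|_F^2+3s$. The bound on $\E e^{af^2}$ in \ref{P4} now yields \eqref{onestep}.

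{\bf Step 3: iteration.} Take $\eta\le1/K_4$. By \eqref{drop} and \eqref{onestep}, conditionally on the earlier layers,
\[
\E\exp\Big(q\Big[\sum_j\xi_{j,\ell}+\Psi(u_{\cdot,\ell+1})-\Psi(u_{\cdot,\ell})\Big]\Big)\le e^{2K_4qs/L}.
\]
Iterating over the $L$ layers and using $0\le\Psi\le s$, we obtain $\E\prod_jg(k_j)^q\le e^{(2K_4+1)qs}$. Markov's inequality concludes the proof, with $K_3\ge e^{2K_4+2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{images}]
We first show that, for every $t>0$,
\begin{equation}\label{priorfar}
\Pi\big(\|w-w^*\|<\Delta(t)\big)\le2e^{-t}.
\end{equation}
Let $m$ be a positive integer, and consider frequencies at mutual distances greater than $m/\sqrt L$. In dimension two, each dyadic shell around $k_j$ contributes at most $KL/m^2$ to $\sum_{i\ne j}|k_i-k_j|^{-2}$. There are at most $K\log(eL)$ shells. By \ref{P7}, we can fix $m$ with $m^2\le K\log(eL)$ so that every such family satisfies the hypothesis of Lemma~\ref{joint}.

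Let $A=\{k\in\hat\TT:g(k)\ge K_3\}$. The probability that $A$ contains such a family of size $s'=\lfloor2tL/C\rfloor+1$ is at most $n^{s'}e^{-s'C/L}\le e^{-t}$. Otherwise, a maximal separated subset of $A$ has at most $2tL/C$ points. Then $A$ is covered by at most $2m^2tL/C$ boxes of half-width $1/\sqrt L$. The projection $w^\dagger$ of $w^*$ on the frequencies outside $A$ therefore has $\|w^\dagger\|\ge\CA_{s(t)}$.

We may assume $w^\dagger\ne0$, since otherwise $\Delta(t)=0$. Given the hidden layers, $\langle w,w^\dagger\rangle/\|w^\dagger\|$ is a centred Gaussian with variance at most $K_3/(n\lambda^*)$. Except with probability $e^{-t}$,
\[
\|w-w^*\|\ge\frac{\langle w^*-w,w^\dagger\rangle}{\|w^\dagger\|}\ge\CA_{s(t)}-\sqrt{\frac{2K_3t}{n\lambda^*}} .
\]
This proves \eqref{priorfar}, and (i) follows from \ref{P2}.

For (ii), the minimizing $s$ satisfies $s\le LP/C$, so $sL\le L^2P/C\le C$. Also $\CP(\sqrt L)\le2C/L$, and $P\ge\Lambda^5$ exceeds any given constant if the constant in $L\ge K\Lambda^2$ is large. Proposition~\ref{upper} with $r=\sqrt L$ gives the upper bound.

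By Proposition~\ref{mass}, Lemma~\ref{contraction}(b) applies with $\varphi+4\beta P\rho^2+4\le KP\epsilon_*$. Take $t$ to be a sufficiently large constant multiple of $P\epsilon_*$. The event in \eqref{priorfar} then has expected posterior probability at most $1/2$, which gives the lower bound.
\end{proof}

\end{document}
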